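# Two routing templates are as hard as the existential theory of the reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust network design problem with two routing templates, $(2-RND)$, capacities are installed on a directed network so that every demand of a polytope is served by one of two splittable templates. Scutellà [16] states that the decisional version is NP-complete, by a reduction to a variant in which only the extreme demands are routed. We ask whether the problem itself belongs to NP, and we prove that it does not, unless $\mathrm{NP}=\exists\mathbb R$. It is complete for the existential theory of the reals, even with two origin-destination pairs and 0/1 costs. Completeness extends to any fixed number $h\ge2$ of templates, with $3h-4$ pairs. With two templates and two pairs, moreover, the set of optimal capacity vectors can have the homotopy type of any finite simplicial complex. With rational costs, the optimal cost can be any real algebraic number, up to adding an integer.

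**Keywords:** robust optimization, oblivious routing, finite adaptability, existential theory of the reals, universality.

## Introduction

Consider a directed network $G=(V,E)$ with non-negative capacity costs $c_e$, a set $K$ of origin-destination pairs, and a non-empty polytope $\mathcal D\subseteq\mathbb R_+^K$ of demand vectors, described by linear inequalities. All data are rational. A *routing template* $y$ assigns to each pair a unit flow, which may be split among several paths. Let $Y$ be the set of templates, and let $y_e\in[0,1]^K$ list the flows of $y$ on the arc $e$. Under a capacity vector $x$, the template $y$ *serves* the demands in

$$\mathcal D(y,x)=\{d\in\mathcal D:\ y_e\cdot d\le x_e\ \ \forall e\in E\}.$$

The robust network design problem with $h$ routing templates, $(h-RND)$, is

$$\min\Big\{c\cdot x:\ x\ge0,\ \ y^1,\dots,y^h\in Y,\ \ \bigcup_{\sigma=1}^h\mathcal D(y^\sigma,x)=\mathcal D\Big\}.$$

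Its decisional version asks whether the minimum is at most a given $C$.

The case $h=1$ is oblivious routing, a compact linear program [2]. If each demand may have its own template we obtain *dynamic routing*. This is coNP-Hard in general [6], but it is a linear program when the vertices of $\mathcal D$ are listed. Problem $(2-RND)$ was introduced in [15]. Partitions of $\mathcal D$ by a hyperplane are studied in [3], [4], and these routing schemes are compared in [12].

In [16], $(2-RND)$ is stated to be NP-complete. The reduction, from Partition, concerns a variant where some components of the templates are prescribed and only the extreme points of $\mathcal D$ are routed. That variant is in NP, since one can guess the template of each extreme point. When all of $\mathcal D$ must be served no such certificate is apparent, and membership in NP is not discussed.

The problem is an instance of finite adaptability, whose general form is NP-Hard for two policies [5]. If the constraint matrices are certain, two policies can be optimized by a mixed integer linear program [10]. This does not apply here, because the demands multiply the routing variables. The recent classification in [13] obtains $\exists\mathbb R$-hardness when the uncertainty set depends on the decisions, whereas here $\mathcal D$ is fixed. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$, and the first inclusion is believed to be strict.

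We prove that $(2-RND)$ is $\exists\mathbb R$-complete already with two pairs, so that $\mathcal D$ is a polygon and both oblivious and dynamic routing are polynomially solvable. The parameters are minimal: one template gives a linear program, one pair gives a shortest path problem, and a one-dimensional $\mathcal D$ gives a problem in NP.

Two ingredients of the proof have precedents. Itai [9] encoded linear programs by two-commodity flows with arcs forced to carry equal flow. Points sliding on segments carry the variables in the hardness proofs for art galleries [1] and nested polytopes [7].

Section 1 contains the completeness theorem and its extension to $h$ templates. Section 2 derives universality results, in the spirit of Mnëv [11], for the optimal capacities and the optimal cost. Section 3 lists some open questions.

## 1. Hardness of $(2-RND)$ over the reals

We begin with upper bounds on the complexity. Write $\mathcal D=\{d:Wd\le w\}$. The templates fail to cover $\mathcal D$ exactly when there are arcs $e_1,\dots,e_h$ and a demand $d$ with $y^\sigma_{e_\sigma}\cdot d>x_{e_\sigma}$ for all $\sigma$. By the minimax theorem and duality, they therefore cover $\mathcal D$ if and only if, for each $h$-tuple of arcs, there are $\lambda,\pi\ge0$ with

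$$\sum_\sigma\lambda_\sigma=1,\qquad W^T\pi=\sum_\sigma\lambda_\sigma y^\sigma_{e_\sigma},\qquad w\cdot\pi\le\sum_\sigma\lambda_\sigma x_{e_\sigma}.\tag{1}$$

This kind of bilinear reformulation goes back to [5].

**Proposition 1.1** *For fixed $h$, the decisional version of $(h-RND)$ is in $\exists\mathbb R$. It is in NP if (a) only an explicit list of demands has to be served, or (b) all templates are given, or (c) $\mathcal D$ has dimension at most one.*

**Proof:** The first statement follows from (1), since there are $|E|^h$ tuples. In case (a), guess the template of each demand and solve a linear program.

In case (b), the pairs $(\lambda,\pi)\ge0$ satisfying the equations in (1) form a pointed polyhedron that does not depend on $x$. The difference between the two sides of the inequality is bounded below on it, so its minimum is attained at a vertex. Guess one vertex per tuple and solve a linear program in $x$.

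In case (c), the templates serve consecutive intervals, determined by $h-1$ breakpoints. We must decide whether a linear system in standard form, with coefficients affine in the breakpoints, is feasible for some choice of them. Guess a basis. By Cramer's rule, its feasibility is a system of polynomial sign conditions of polynomial size and degree in $h-1$ variables. Such systems are decidable in polynomial time when the number of variables is fixed [14]. ∎

For hardness we use *bounded quadratic systems*. Such a system has variables $\xi\in[0,1]^n$, linear inequalities with integer coefficients written in unary, and at least one product equation $\xi_r\xi_s=\xi_t$. Let $\Pi$ be the polytope defined by the bounds and the linear inequalities, and let $S\subseteq\Pi$ be the solution set.

By [1], it is $\exists\mathbb R$-complete to decide whether equations of the forms $\eta_r=1$, $\eta_r+\eta_s=\eta_t$ and $\eta_r\eta_s=1$ have a common solution with all variables in $[1/2,2]$. Substituting $\xi=\eta/2$ and adding a variable fixed to $1/4$, we see that deciding whether $S\neq\emptyset$ is $\exists\mathbb R$-hard. We may assume $\Pi\ne\emptyset$, as this is tested by linear programming.

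The idea of the reduction is as follows. The budget equals the dynamic optimum, and it forces the capacities to encode a point of $\Pi$. One template then loses the even corners of the polygon $\mathcal D$, and the other loses the odd corners. The size of each lost corner is governed by a ratio of capacities, and the requirement that neighbouring lost corners be disjoint yields the product equations.

**Theorem 1.1** *The decisional version of $(2-RND)$ is $\exists\mathbb R$-complete. This holds even with two origin-destination pairs, costs in $\{0,1\}$, and a polygon $\mathcal D$ whose vertices have polynomially bounded positive integer coordinates.*

**Proof:** Membership is given by Proposition 1.1. For hardness, fix a bounded quadratic system with $\Pi\neq\emptyset$.

*Ratio inequalities.* For a product equation put $P=1+\xi_r$, $Q=1+\xi_s$ and $R=1+\xi_r+\xi_s+\xi_t$. The equation says that $PQ=R$, which is equivalent to

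$$\frac P{P+R}+\frac Q{Q+1}\le1,\qquad \frac R{P+R}+\frac1{Q+1}\le1 .$$

Index the resulting $N$ inequalities by $j=5,9,\dots,4N+1$, and write them as $f_j/g_j+f_{j+1}/g_{j+1}\le1$. The $f_i,g_i$ are affine functions with integer coefficients, and $1\le f_i<g_i$ on $[0,1]^n$. Define

$$\rho_i(\xi)=\frac{f_i(\xi)}{2j(j+1)\,g_i(\xi)}\quad(i=j,j+1),\qquad\qquad \rho_1=\frac1{60}.$$

Then $0<\rho_i\le1/60$ for every $i$, and $S$ consists of the points of $\Pi$ satisfying

$$2j(j+1)(\rho_j+\rho_{j+1})\le1,\qquad j=5,9,\dots,4N+1.\tag{2}$$

*The polygon.* Let $J=\{1,2,5,6,\dots,4N+1,4N+2\}$ and $\Gamma=(4N+3)^2$, and put

$$\mathcal D=\operatorname{conv}\{v_k:k\in J\},\qquad v_k=(k,\ \Gamma-k^2).$$

Let $H(p)=\max\{pd_1+d_2:d\in\mathcal D\}$. For $k\in J$, the value $H(2k)=\Gamma+k^2$ is attained only at $v_k$. The value $H(3)=\Gamma+2$ is attained exactly on the side $F=[v_1,v_2]$.

The *cut* $(k,\rho)$, of *index* $k$, is the inequality

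$$2k(1+\rho)\,d_1+d_2\le H(2k).$$

Let $J'=J\setminus\{2\}$. For $i\in J'$, let $i^*$ be the element of $\{1,2\}$ whose parity is opposite to that of $i$. Given $\xi\in\Pi$, consider the cuts $(i,\rho_i)$ and $(i^*,\rho_i)$ for all $i\in J'$. Let $\mathcal D^1(\xi)$ be the set of demands satisfying all those of even index, and $\mathcal D^2(\xi)$ the set of demands satisfying all those of odd index.

**Claim 1.** *For $\xi\in\Pi$, the set $\mathcal D^1(\xi)\cup\mathcal D^2(\xi)$ contains every vertex of $\mathcal D$. It equals $\mathcal D$ if and only if $\xi\in S$.*

Put $\Delta_k(d)=H(2k)-2kd_1-d_2$. The cut $(k,\rho)$ is violated exactly when $\Delta_k(d)<2k\rho d_1$. Since $\Delta_k(v_m)=(m-k)^2$, convexity gives $\Delta_k(d)\ge(d_1-k)^2$ on $\mathcal D$.

Each of our cuts has $2k\rho\le1/5$ and $2k^2\rho\le6/5$. If $d$ violates it, then $u=|d_1-k|$ satisfies $u^2<6/5+u/5$, and so $u<6/5$. Hence a demand that violates an odd cut and an even cut violates two cuts $(j,\rho)$ and $(j+1,\rho')$ with $j\equiv1\pmod4$.

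Next, we have

$$(j+1)\Delta_j(d)+j\Delta_{j+1}(d)\ge d_1\qquad(d\in\mathcal D),\tag{3}$$

with equality on $[v_j,v_{j+1}]$. Indeed, at $v_m$ the difference between the two sides is $(2j+1)(m-j)(m-j-1)$. By (3), violating both cuts forces $2j(j+1)(\rho+\rho')>1$. This is impossible for $j=1$, and for $j\ge5$ it contradicts (2). Thus $\mathcal D$ is covered when $\xi\in S$.

Conversely, suppose that $2j(j+1)(\rho_j+\rho_{j+1})=1+\varepsilon$ with $\varepsilon>0$. Along $[v_j,v_{j+1}]$ the pair $(\Delta_j,\Delta_{j+1})$ runs from $(0,1)$ to $(1,0)$. Choose the point where it is proportional to $(j\rho_j,(j+1)\rho_{j+1})$. Equality in (3) gives

$$\Delta_k(d)=\frac{2k\rho_kd_1}{1+\varepsilon}\qquad(k=j,j+1),\tag{4}$$

so this point violates both cuts.

Finally, suppose that $v_m$ violates a cut $(k,\rho)$ with $k\ne m$. Then $\{k,m\}=\{j,j+1\}$ for some $j\equiv 1\pmod 4$, and $2j(j+1)\rho>1$, which is false for all our cuts. So $v_m$ violates only cuts of index $m$. This proves Claim 1.

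*Tracks.* We now write $\Pi$ in a form suited to flows. We construct a set $T$ of *tracks*, an affine function $\varphi_\tau(\xi)$ for each $\tau\in T$, an integer $M$, and a list of *balances*. A balance is an equation $z(U)=z(U')$, where $U,U'\subseteq T$ are disjoint and non-empty and $z(U)=\sum_{\tau\in U}z_\tau$. They will satisfy

$$\{z\in\mathbb R^T_+:\ z(T)=1,\ z\text{ satisfies the balances}\}=\{\varphi(\xi)/M:\ \xi\in\Pi\}.\tag{5}$$

Start with *basic* tracks for the functions $1,\xi_1,\dots,\xi_n$. Write each inequality of $\Pi$, bounds included, as the non-negativity of an affine function, and add a track for that function. For each $i\in J'$ add three tracks $\alpha_i,\beta_i,\beta_i'$. If $i\in\{j,j+1\}$ with $j\ge5$, their functions are

$$\varphi_{\beta_i}=\varphi_{\beta'_i}=2j(j+1)g_i,\qquad\varphi_{\alpha_i}=\varphi_{\beta_i}+f_i .$$

For $i=1$ they are $\varphi_{\beta_1}=\varphi_{\beta_1'}=60$ and $\varphi_{\alpha_1}=61$. In all cases $\varphi_{\alpha_i}=(1+\rho_i)\varphi_{\beta_i}$.

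A *copy* of a basic track is a new track with the same function, tied to it by a balance between singletons. Each added function is an integer combination of the basic ones. We can therefore define it by one balance, with fresh copies for its negative terms on its own side and fresh copies for its positive terms on the other. If a side is empty, add a copy of the track $1$ to both.

Finally, choose an even $M$ such that $M/2$ bounds, on $[0,1]^n$, the sum of all functions introduced so far. Add a track whose function is $M/2$ minus that sum. Add also $M/2$ copies of the track $1$, and balance these copies against all other tracks. Now $z(T)=1$ forces the value $1/M$ on the track $1$, and (5) follows. Both $M$ and $|T|$ are polynomially bounded.

*The network.* Arcs of cost 1 are called *paid*. All other arcs have cost 0 and are called *free*. A *comb of order $p$* consists of:

- a *spine*, which is a directed path of $2p-1$ arcs, alternately paid and free, beginning and ending with a paid arc;
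- a *distributor* node, with a free arc to the tail of each paid arc;
- a *collector* node, with a free arc from the head of each paid arc.

The network has levels $0,\dots,L$. Level $\ell$ contains one comb $(\ell,\tau)$ for each track $\tau$, all of the same order $p_\ell$. A level of order 3 is a *gate*. The combs are joined by free arcs of three kinds:

- a *forward link* goes from the end of a spine in level $\ell$ to the start of a spine in level $\ell+1$;
- a *backward link* goes from a collector in level $\ell+1$ to a distributor in level $\ell$;
- a *cross link* goes from the end of a spine to the start of another spine in the same level.

The forward or backward links between two levels are *straight* if they join exactly the combs of equal tracks. Level 0 is a gate, and we append blocks of two types, each ending with a gate.

A *balance block* for $z(U)=z(U')$ consists of one new gate. Its forward links are straight, and so are its backward links outside $U\cup U'$. The remaining backward links go from every new comb in $U$ to every old comb in $U'$, and from every new comb in $U'$ to every old comb in $U$.

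The *transfer block* for $i\in J'$ consists of a level $A$ of order $2i$, then a level $B$ of order $2i^*$, then a gate. Write $\alpha,\beta$ for $\alpha_i,\beta_i$. All forward and backward links are straight, except that the forward links from $A$ to $B$ exchange $\alpha$ and $\beta$. There are two cross links, one from $(A,\alpha)$ to $(A,\beta)$ and one from $(B,\beta)$ to $(B,\alpha)$.

First append one balance block for each balance. Then, for each $i\in J'$, append its transfer block followed by a balance block for $z_{\beta_i}=z_{\beta_i'}$.

The two pairs cross the network in opposite directions. The origin $s_1$ has free arcs to the starts of the spines of level 0, and the ends of the spines of level $L$ have free arcs to $t_1$. The origin $s_2$ has free arcs to the distributors of level $L$, and the collectors of level 0 have free arcs to $t_2$. We regard $s_1,t_2$ as level $-1$, and $t_1,s_2$ as level $L+1$. The budget is

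$$C=\sum_{\ell=0}^LH(p_\ell).$$

The instance has polynomial size. By the *capacity* or the *load* of a comb we mean the total over its paid arcs. For a capacity vector $x$, let $\xi_r(x)$ be $M/H(3)$ times the capacity of the level-0 comb of the basic track $\xi_r$.

**Claim 2.** *For each $\xi\in\Pi$ there are a capacity vector $\bar x(\xi)$ of cost $C$ and templates $\bar y^1,\bar y^2$ that serve exactly $\mathcal D^1(\xi)$ and $\mathcal D^2(\xi)$, respectively. The map $\bar x$ is affine, and $\xi(\bar x(\xi))=\xi$.*

Put $z=\varphi(\xi)/M$. Give capacity $z_\tau H(p_\ell)/p_\ell$ to each paid arc of $(\ell,\tau)$, and capacity $2\Gamma$ to each free arc, which suffices for any demand. The cost is $C$.

Both templates send the fraction $z_\tau$ of pair 2 through each comb $(\ell,\tau)$, divided equally among its paid arcs. This is possible because $z$ satisfies the balances.

Pair 1 is sent along spines, with the fraction $z_\tau$ on track $\tau$ in every gate. In a transfer block, the fraction $z_\alpha-z_\beta$ takes one of the two cross links. The template $\bar y^1$ uses the cross link in the level of order $2k$ with $k$ even, and $\bar y^2$ uses the one with $k$ odd. In either case the flow leaves the block with distribution $z$. Moreover, every spine $(\ell,\tau)$ carries the fraction $z_\tau$, with one exception per block: in the level whose cross link is used, the spine of $\beta$ carries $z_\alpha=(1+\rho_i)z_\beta$.

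On an ordinary comb the capacity constraints read $z_\tau(p_\ell d_1+d_2)\le z_\tau H(p_\ell)$, which holds throughout $\mathcal D$. On an exceptional comb of order $2k$ they are equivalent to the cut $(k,\rho_i)$. This proves Claim 2.

For the converse we may delete cycles from the templates, since this only lowers loads. We thus regard each unit flow as a convex combination of simple paths. A *visit* of a path to a level is a maximal subpath inside that level. A template is *tight at $\ell$* if it serves a maximizer $d$ of $p_\ell d_1+d_2$ over $\mathcal D$.

**Claim 3.** *Suppose that every vertex of $\mathcal D$ can be routed within $x$. Then $c\cdot x\ge C$. If $c\cdot x=C$ and $y$ is tight at $\ell$, then the corresponding demand $d$ saturates all paid arcs of level $\ell$, and each path of $y$ visits level $\ell$ exactly once, inside a single comb. In that visit a path of pair 1 runs along the spine from level $\ell-1$ to level $\ell+1$, and a path of pair 2 uses one paid arc, going from level $\ell+1$ to level $\ell-1$.*

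Every $s_1$–$t_1$ path has a visit to level $\ell$ that comes from level $\ell-1$ and goes on to level $\ell+1$. This visit begins at the start of a spine. It avoids the collectors, whose outgoing arcs lead to level $\ell-1$, so it traverses that entire spine and uses at least $p_\ell$ paid arcs. Similarly, every $s_2$–$t_2$ path has a visit from level $\ell+1$ to level $\ell-1$, which uses at least one paid arc.

Routing a maximizing vertex therefore needs capacity at least $H(p_\ell)$ on the paid arcs of level $\ell$, and $c\cdot x\ge C$ follows. If $c\cdot x=C$, all these bounds are equalities. Since $d_1,d_2>0$, a tight template saturates the paid arcs and none of its paths uses an additional one. But any further visit, and any use of a cross link, entails an additional paid arc. This proves Claim 3.

Call a template *regular* if it serves two distinct points of $F$.

**Claim 4.** *Suppose that $c\cdot x=C$, that every vertex of $\mathcal D$ can be routed within $x$, and that $y$ is regular. Then $\xi=\xi(x)$ lies in $\Pi$. Put $z=\varphi(\xi)/M$, and consider the transfer block of $i\in J'$, with $\{k,k'\}=\{i,i^*\}$. If $y$ serves $v_k$, then:*

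*(i) the comb of $\beta$ in the level of order $2k$ has capacity $z_\beta H(2k)$;*

*(ii) under $y$, any demand $d$ puts load at least $z_\beta\big(2k'(1+\rho_i)d_1+d_2\big)$ on the comb of $\beta$ in the level of order $2k'$.*

*In particular, $y$ does not serve both $v_i$ and $v_{i^*}$.*

The template $y$ is tight at every gate. Consider a gate comb $(\ell,\tau)$, and let $z^\ell_\tau$ be the fraction of pair 1 on its spine. Each of its three paid arcs is saturated at two points of $F$, whose difference is a non-zero multiple of $(1,-3)$. So each of them carries the fraction $z^\ell_\tau/3$ of pair 2. Hence both pairs send the same fraction $z^\ell_\tau$ through the comb, and its capacity is $z^\ell_\tau H(3)$.

In a balance block, the paths of pair 1 give $z^{\ell+1}=z^\ell$, and those of pair 2 give $z^{\ell+1}(U)=z^\ell(U')$. Thus $z^0$ satisfies all the balances. By (5), we get $\xi\in\Pi$ and $z^0=z$.

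Across a transfer block, the coordinates other than $\alpha,\beta$ are unchanged, because their combs are linked to no other track. The next balance block forces the coordinate $\beta$ to equal the unchanged coordinate $\beta'_i$. Since the coordinates sum to 1, the coordinate $\alpha$ is unchanged too. So $z^\ell=z$ at every gate.

Suppose that $y$ serves $v_i$, so that it is tight at $A$. By Claim 3, both pairs send the fraction $z_\tau$ through $(A,\tau)$, and saturation gives (i). The paths of pair 1 through $(A,\alpha)$, of total weight $z_\alpha$, continue to the start of the spine of $(B,\beta)$. They cannot return to $A$, so they traverse all of it. The paths of pair 2 through the comb $\beta$ of the next gate, of total weight $z_\beta$, enter $(B,\beta)$ and use a paid arc there. This gives (ii).

Suppose that $y$ serves $v_{i^*}$, so that it is tight at $B$. Now both pairs send the fraction $z_\tau$ through $(B,\tau)$, and (i) follows in the same way. The paths of pair 1 through $(B,\alpha)$ come from the end of the spine of $(A,\beta)$. They have not visited $B$ earlier, so they have not used the distributor of $(A,\beta)$, and they have traversed that entire spine. The paths of pair 2 through $(B,\beta)$ enter $(A,\beta)$ and use a paid arc there. Again (ii) holds.

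If $y$ served both vertices, then (i) for $k'$ and (ii) would show that $v_{k'}$ satisfies the cut $(k',\rho_i)$. This is false because $\rho_i>0$, and Claim 4 is proved.

*Conclusion.* If $S\ne\emptyset$, Claims 1 and 2 give a feasible solution of cost $C$.

Conversely, let $(x,y^1,y^2)$ be feasible with cost at most $C$. By Claim 3 the cost is exactly $C$. One of the templates is regular, since $F$ is infinite. By Claim 4 with $i=1$, it misses an endpoint of $F$. The set it serves is closed, so it misses a whole subsegment of $F$, and the other template is regular too.

Number the templates so that $y^1$ serves $v_1$ and $y^2$ serves $v_2$. By Claim 4, $y^1$ serves exactly the odd vertices and $y^2$ exactly the even ones. Applying (i) to one template and (ii) to the other in each transfer block, we obtain

$$\mathcal D(y^\sigma,x)\subseteq\mathcal D^\sigma(\xi(x)),\qquad\sigma=1,2.\tag{6}$$

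These sets cover $\mathcal D$, so $\xi(x)\in S$ by Claim 1. ∎

Since all numbers are polynomially bounded, $(2-RND)$ is in particular strongly NP-Hard, with no template component prescribed. The hardness does not come from the extreme points: by Claims 1 and 2, in all our instances two templates serve every vertex at cost $C$. Together with Claim 3 and convexity, this shows that $C$ is the dynamic optimum, which for two pairs is computable by linear programming. We obtain the following.

**Corollary 1.1** *For two origin-destination pairs, deciding whether two templates attain the optimal cost of dynamic routing is $\exists\mathbb R$-complete.*

**Corollary 1.2** *For every fixed $h\ge2$, the decisional version of $(h-RND)$ is $\exists\mathbb R$-complete, even with $3h-4$ pairs and costs in $\{0,1\}$.*

**Proof:** We argue by induction on $h$, for instances whose dynamic optimum is at least the budget $C$. Given such an instance of $(h-RND)$, add a disjoint component with two paid arcs $e,e'$ and three new pairs. The first pair can use only $e$, the second only $e'$, and the third either one, through free arcs. Take the budget $C+2$ and the pyramid

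$$\mathcal D'=\{((1-\lambda)d,\ 1-\lambda,\ \lambda,\ 1/h):\ d\in\mathcal D,\ 0\le\lambda\le1\}.$$

Any solution has $x_e,x_{e'}\ge1$, so the new dynamic optimum is at least $C+2$.

Suppose that $h+1$ templates meet the new budget. Then $x_e=x_{e'}=1$. A template serving the apex, $\lambda=1$, sends the third pair entirely through $e$, so it serves no point with $\lambda=0$. The other $h$ templates therefore solve the old instance.

Conversely, let $y^1,\dots,y^h$ solve the old instance, and set $x_e=x_{e'}=1$. Sending the third pair through $e'$, these templates serve all points with $\lambda\le1-1/h$. Moreover, one of them can carry $d/h$ for every $d\in\mathcal D$. Otherwise, choose $d^\sigma\in\mathcal D$ such that $d^\sigma/h$ overloads $y^\sigma$; the average of the $d^\sigma$ would then overload every template. A copy of that template, with the third pair sent through $e$, serves all points with $\lambda\ge1-1/h$. ∎

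## 2. Optimal capacities and optimal costs

An example in [16] shows that the feasible capacity vectors of $(2-RND)$ need not form a convex set. The optimal ones can in fact be as complicated as the solutions of any bounded polynomial system.

**Theorem 2.1** *Let $X$ be a non-empty compact set defined by a finite system of polynomial equations and weak inequalities with rational coefficients. There is an instance of $(2-RND)$, with two pairs and costs in $\{0,1\}$, whose set $X^*$ of optimal capacity vectors is homotopy equivalent to $X$ and is mapped onto $X$ by an affine map with rational coefficients.*

**Proof:** Move $X$ into the unit cube by an invertible rational affine map. Introduce variables for the monomials, built up by product equations, and include at least one such equation. The polynomial constraints become linear, and we obtain a bounded quadratic system whose solution set $S$ projects homeomorphically onto the rescaled $X$.

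In the instance of Theorem 1.1 the optimum is $C$. The linear map $x\mapsto\xi(x)$ sends $X^*$ onto $S$, with the affine right inverse $\bar x$.

Take $x\in X^*$, with templates $y^1,y^2$ satisfying (6), and put $\xi=\xi(x)$. By Claim 2, every demand served by $y^\sigma$ under $x$ is also served by $\bar y^\sigma$ under $\bar x(\xi)$. Every convex combination of these two solutions is therefore feasible. It has cost $C$ and the same $\xi$. Thus $(x,t)\mapsto(1-t)x+t\,\bar x(\xi(x))$ is a deformation retraction of $X^*$ onto $\bar x(S)$, which is homeomorphic to $X$. ∎

A finite simplicial complex is described by $\xi\ge0$, $\sum_r\xi_r=1$, and $\prod_{r\in I}\xi_r=0$ for each non-face $I$. Hence the homotopy type of every non-empty finite complex occurs.

**Theorem 2.2** *For every real algebraic number $\theta$ there is an instance of $(2-RND)$, with two pairs and rational data, whose optimal cost is $\theta$ plus an integer.*

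**Proof:** We may assume $\theta\in[0,1)$. Let $q$ be its minimal polynomial, scaled to have integer coefficients. Choose a closed rational interval $I\subseteq[0,1]$ that contains $\theta$ and no other root of $q$. Since the root is simple, $|t-\theta|=O(|q(t)|)$ on $I$.

Consider the system with $\xi_1\in I$, the equations $\xi_{r+1}=\xi_r\xi_1$ for $r<\max(2,\deg q)$, and $q(\xi_1)=0$ written as a linear equation in these powers. Its only solution has $\xi_1=\theta$. Build the instance of Theorem 1.1, and without loss of generality fix the capacities of the free arcs at $2\Gamma$. We show that, for some constant $\kappa$, every feasible $x$ satisfies

$$\xi_1(x)\ge\theta-\kappa\delta,\qquad\text{where }\delta=c\cdot x-C\ge0.\tag{7}$$

Since $\xi_1(x)\ge0$, it suffices to treat small $\delta$. All constants below depend only on the instance.

For $k=1,2$, choose $u_k\in F\setminus\{v_1,v_2\}$ so close to $v_k$ that it violates the cut $(k,1/60)$. Let $Z^1$ consist of $u_1$ and the odd vertices, and let $Z^2$ consist of $u_2$ and the even vertices. By (6), in every solution of cost $C$, suitably numbered, $y^2$ serves no point of $Z^1$ and $y^1$ serves no point of $Z^2$. This is an open condition, and the feasible solutions of cost at most $C+1$ form a compact set. The condition therefore persists for small $\delta$, and then $y^\sigma$ serves all of $Z^\sigma$.

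Let $\mathcal P$ be the non-empty polyhedron of triples of cost at most $C$ in which each template $y^\sigma$ serves $Z^\sigma$. Hoffman's theorem [8] states that the distance from a point to a fixed non-empty polyhedron is at most a constant times the largest violation of its constraints. Hence our solution lies within $O(\delta)$ of some $(\hat x,\hat y^1,\hat y^2)\in\mathcal P$.

Both $\hat y^\sigma$ are regular under $\hat x$, and together they serve all vertices. So Claims 3 and 4 apply, and $\hat\xi=\xi(\hat x)$ lies in $\Pi$. By (i), (ii) and $z_\beta\ge1/M$, every demand served by $y^\sigma$ under $x$ violates the cuts defining $\mathcal D^\sigma(\hat\xi)$ by at most $O(\delta)$.

If an inequality (2) fails at $\hat\xi$ by $\varepsilon>0$, then $\varepsilon<1$. The demand in (4) violates both of its cuts by $\Omega(\varepsilon)$, because the $\rho_k$ are bounded away from zero. Some template serves this demand, so $\varepsilon=O(\delta)$. Hence $\hat\xi$ satisfies the product equations up to $O(\delta)$. It follows that $|q(\hat\xi_1)|=O(\delta)$ and $|\hat\xi_1-\theta|=O(\delta)$. As $|\xi_1(x)-\hat\xi_1|=O(\delta)$, this proves (7).

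Now choose an integer $\Lambda\ge\kappa$ and replace the objective by $\Lambda\,c\cdot x+\xi_1(x)$, whose coefficients are non-negative and rational. By (7), every feasible solution costs at least $\Lambda C+\theta$. The solution of Claim 2 attains this value. ∎

## 3. Conclusions and future research

With two origin-destination pairs, oblivious routing and dynamic routing are both linear programs, while the intermediate problem $(2-RND)$ encodes arbitrary bounded polynomial systems. The NP-completeness stated in [16] can hold for the unrestricted problem only if $\mathrm{NP}=\exists\mathbb R$. Independently of any complexity assumption, Theorem 2.2 shows that the optimal cost need not be expressible by radicals. It also rules out an exact formulation of $(2-RND)$ as a mixed integer linear program with rational data, of whatever size.

Our networks contain directed cycles, and we do not know whether Theorem 1.1 holds for two pairs in acyclic or undirected networks. The capacities carry the variables in our reduction, so it does not settle the case in which $x$ is given and only the templates are sought. It is also open whether two pairs suffice in Corollary 1.2 when $h\ge3$.
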